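\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\allowdisplaybreaks

\title{Sharp bounds on the tail dependence convergence rate for log-concave distributions under a two-sided curvature condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let a random vector have density $e^{-V}$ with $R^{-1}\le \nabla^2V\le KR^{-1}$, where $R$ is a correlation matrix. We prove that the copula of each pair of components lies, at every point, between two normal copulas. Their correlations are obtained from the corresponding entry $\rho$ of $R$ by multiplying and dividing $(1-\rho)/(1+\rho)$ by $K$. Both bounds are attained, and only by normal pairs. This gives the slowest and the fastest convergence to tail independence in the class, which contains the skew normal distributions. In any dimension, the excess of the tail order over $1$ differs from its normal value by a factor of at most $K$, and this is sharp for every $R$. Under a different, entrywise, condition on $\nabla^2V$, a normal copula bounds the joint probability of any number of marginal events.
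\end{abstract}

\section{Introduction}
Let $\mathbf X=(X_1,\dots,X_d)^T$ have continuous margins $F_i$ and copula $C$. When $d=2$, dependence in the lower tail is measured by
\begin{equation*}
\lambda_L(u)=P(X_1\le F_1^{-1}(u)\mid X_2\le F_2^{-1}(u))=\frac{C(u,u)}{u},
\end{equation*}
and $\mathbf X$ is tail independent if $\lambda_L(u)\to0$ as $u\to0^+$. The size of small joint probabilities then depends on the rate of this convergence. Following \citet{ledf1997} and \citet{hua2011}, one looks for a representation
\begin{equation}
C(u,\dots,u)=u^{\kappa}L(u) \label{LT}
\end{equation}
with $L$ slowly varying, and calls $\kappa$ the tail order.

Write $C_R$ for the normal copula with non-singular correlation matrix $R$, and $C_r$ for the bivariate one with correlation $r$. It is well known that
\begin{equation}
\frac{C_r(u,u)}{u}\sim \frac{(1+r)^{3/2}}{(1-r)^{1/2}}\,(-4\pi\log u)^{-\frac{r}{1+r}}\,u^{\gamma(r)},\qquad \gamma(r)=\frac{1-r}{1+r}, \label{normalrate}
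\end{equation}
and that the tail order of $C_R$ is
\begin{equation}
\kappa_R=\min\{x^TR^{-1}x:\ x_i\ge1\text{ for all }i\}; \label{kappaR}
\end{equation}
see \citet{ledf1997} and \citet{hash2003}.

The skew normal distribution of \citet{azza1996} has density $2\phi_R(x)\Phi(\boldsymbol\theta^Tx)$, where $\phi_R$ is the $N(0,R)$ density. \citet{fung2015} treated the bivariate case with correlation parameter $\rho$ and $\theta_1=\theta_2=\theta$. By two separate arguments they showed that $\lambda_L(u)$ is regularly varying with index
\begin{equation}
\gamma(\rho)\quad\text{if }\theta<0,\qquad \{1+2\theta^2(1+\rho)\}\,\gamma(\rho)\quad\text{if }\theta>0. \label{FS}
\end{equation}
Unequal skewness and the extended skew normal were studied by \citet{fung2022} and \citet{bera2019}. For wider classes, \citet{lyse2009} and \citet{balk2010} gave conditions for tail independence, and \citet{nold2014} expressed the tail order through a limit set. These results are asymptotic, and those that give a rate need a formula or a limiting shape for the density.

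The question behind them is how far a departure from normality can move the rate. Our starting point is that the factor in (\ref{FS}) is a ratio of curvatures. Since $0<-(\log\Phi)''<1$, the skew normal density $e^{-V}$ satisfies
\begin{equation}
R^{-1}\le\nabla^2V(x)\le KR^{-1}\quad\text{for all }x \label{curv}
\end{equation}
in the positive semi-definite order, with $K=1+\boldsymbol\theta^TR\boldsymbol\theta$. Under equal skewness this $K$ is exactly $1+2\theta^2(1+\rho)$. Up to scaling of the components, condition (\ref{curv}) also holds for the non-singular unified skew normal distributions of \citet{arel2006}, for more general convex selection models (Corollary 1), and for logistic and probit regression posteriors with normal priors.

We show that (\ref{curv}) alone implies, for $d=2$ and all $u,v$,
\begin{equation}
C_{\rho_-}(u,v)\le C(u,v)\le C_{\rho_+}(u,v),\quad \gamma(\rho_-)=K\gamma(\rho),\quad \gamma(\rho_+)=\frac{\gamma(\rho)}{K}. \label{band}
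\end{equation}
Both bounds are attained. The extreme values of $\lambda_L(u)$ over the class are therefore known at every level $u$, and (\ref{normalrate}) gives their rates, constants included. For every $d$ we obtain the sharp range of the tail order. We neither assume nor assert (\ref{LT}), so that result is stated with lower and upper limits. For $d\ge3$ we prove an exact normal bound only under a different hypothesis, on the entries of $\nabla^2V$.

When $\mathbf X$ is itself normal, (\ref{band}) follows from Wielandt's inequality on the distortion of angles by a linear map \citep[see][]{baue1960} and the inequality of \citet{slep1962}. The closest non-normal result known to us is the entropy inequality of \citet{asco2024}, proved for the analysis of the Gibbs sampler. For $d=2$ and $R=I$, applying it to the law conditioned on a quadrant gives $\lambda_L(u)\le u^{1/(2K-1)}$. By (\ref{band}) the sharp exponent is $1/K$.

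In Section 2 we construct a smoothing of the distribution along which its copula is monotone. In Section 3 we deduce (\ref{band}), prove the multivariate results, and return to the skew normal and to the upper tail.

\section{Behaviour of the copula under normal smoothing}
For positive definite matrices $A\le B$, write $\mathbf X\in\cL(A,B)$ if $\mathbf X$ has a positive density $e^{-V}$ such that $V(x)-\frac12x^TAx$ and $\frac12x^TBx-V(x)$ are both convex. Then $\nabla V$ exists and is Lipschitz. For smooth $V$ the definition says that $A\le\nabla^2V\le B$, and we read (\ref{curv}) as $\mathbf X\in\cL(R^{-1},KR^{-1})$. The following closure property is standard; compare \citet{bras1976}.

\begin{Lemma}
If $\mathbf X\in\cL(A,B)$ and the matrix $M$ has full row rank, then
\[
M\mathbf X\in\cL\big((MA^{-1}M^T)^{-1},\,(MB^{-1}M^T)^{-1}\big).
\]
\end{Lemma}
\begin{proof}
For positive definite $S$ put $g=e^{-V}/\phi_S$ and $N=SM^T(MSM^T)^{-1}$. Let $\zeta=(I-NM)\mathbf Z$ with $\mathbf Z\sim N(0,S)$. Integration over $\{x:Mx=y\}$ gives the density of $M\mathbf X$ as $\phi_{MSM^T}(y)\,Eg(Ny+\zeta)$. If $S=A^{-1}$ then $g$ is log-concave, and so is the expectation as a function of $y$, because marginals of log-concave functions are log-concave \citep{prek1973}. If $S=B^{-1}$ then $g$ is log-convex, and so is the expectation, by H\"older's inequality.
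\end{proof}

Now let $d=2$. Put $e_\pm=(1,\pm1)^T/\sqrt2$ and let $\partial_\pm$ denote differentiation along $e_\pm$, so that $2\partial_1\partial_2=\partial_+^2-\partial_-^2$. Put $D(p,q)=p\,e_+e_+^T+q\,e_-e_-^T$. A normal pair with inverse covariance matrix $D(p,q)$ has the correlation $r$ given by $\gamma(r)=p/q$.

\begin{Theorem}
Let $\mathbf X\in\cL(A,B)$ with $A=D(a_+,a_-)$ and $B=D(b_+,b_-)$. Define $r_\pm$ by $\gamma(r_+)=a_+/b_-$ and $\gamma(r_-)=b_+/a_-$. Then
\[
C_{r_-}(u,v)\le C(u,v)\le C_{r_+}(u,v),\qquad 0<u,v<1.
\]
If either inequality is an equality at one such point, then $\mathbf X$ is normal.
\end{Theorem}

\begin{proof}
Changing the sign of $X_2$ interchanges $e_+$ and $e_-$, and replaces $C(u,v)$ by $u-C(u,1-v)$. Since $\gamma(-r)=1/\gamma(r)$, it suffices to treat the upper bound.

Let $H=D(a_+,b_-)$, so that $A\le H\le B$ and $N(0,H^{-1})$ has copula $C_{r_+}$. Define
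\[
\mathbf X_t=e^{-tH}\mathbf X+\mathbf G_t,\qquad \mathbf G_t\sim N\big(0,(I-e^{-2tH})H^{-1}\big),
\]
with $\mathbf G_t$ independent of $\mathbf X$. This is the Ornstein--Uhlenbeck flow, run at different speeds in the directions $e_+$ and $e_-$. As in \citet{kim2012}, we regard it as a transport of mass. We shall show that the copula $C^t$ of $\mathbf X_t$ is non-decreasing in $t$.

We first bound the curvature. The matrices $A,B,H$ commute, so
\[
e^{-2tH}A^{-1}+(I-e^{-2tH})H^{-1}\le A^{-1},\quad
e^{-2tH}B^{-1}+(I-e^{-2tH})H^{-1}\ge B^{-1}.
\]
Lemma 1, applied to the vector $(\mathbf X,\mathbf G_t)$, therefore gives $\mathbf X_t\in\cL(A,B)$. Write the density of $\mathbf X_t$ as $f_t=\phi_{H^{-1}}e^{-w_t}$. For $t>0$ it is smooth, and
\begin{equation}
\partial_+^2w_t\ge0,\qquad \partial_-^2w_t\le0,\qquad\text{whence}\quad \partial_1\partial_2w_t\ge0. \label{sign}
\end{equation}

Next we follow the quantiles. The forward equation of the flow is
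\begin{equation}
\partial_tf_t=\Delta f_t+\operatorname{div}(f_tHx)=-\operatorname{div}(f_t\nabla w_t). \label{FP}
\end{equation}
Since $\mathbf X$ has all moments, $f_t$ and its derivatives decrease faster than any power of $|x|$, locally uniformly in $t>0$. We may thus integrate (\ref{FP}) over a quadrant, and the distribution function $F_t$ satisfies
\begin{equation}
\partial_tF_t(x_1,x_2)=-\int_{-\infty}^{x_2}(f_t\,\partial_1w_t)(x_1,y)\,dy-\int_{-\infty}^{x_1}(f_t\,\partial_2w_t)(y,x_2)\,dy. \label{Ft}
\end{equation}
Let $f_{t,i}>0$ be the marginal densities. Let $q_1(t)$ be the $u$-quantile of $X_{t,1}$ and $q_2(t)$ the $v$-quantile of $X_{t,2}$. Integrating (\ref{FP}) over a half-plane and differentiating implicitly, we get
\begin{equation}
q_i'(t)=E\{\partial_iw_t(\mathbf X_t)\mid X_{t,i}=q_i\}. \label{quant}
\end{equation}
Also $\partial_1F_t(q_1,q_2)=f_{t,1}(q_1)P(X_{t,2}\le q_2\mid X_{t,1}=q_1)$, and similarly for $\partial_2F_t$. Since $C^t(u,v)=F_t(q_1(t),q_2(t))$, equations (\ref{Ft}) and (\ref{quant}) give
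\begin{align}
\frac{d}{dt}C^t(u,v)={}&-f_{t,1}(q_1)\Cov\big(1_{\{X_{t,2}\le q_2\}},\,\partial_1w_t(\mathbf X_t)\,\big|\,X_{t,1}=q_1\big)\notag\\
&-f_{t,2}(q_2)\Cov\big(1_{\{X_{t,1}\le q_1\}},\,\partial_2w_t(\mathbf X_t)\,\big|\,X_{t,2}=q_2\big). \label{key}
\end{align}
By (\ref{sign}), each covariance is between a non-increasing and a non-decreasing function of one real random variable. Both are therefore non-positive, and $C^t(u,v)$ is non-decreasing. In distribution, $\mathbf X_t$ tends to $\mathbf X$ as $t\to0$ and to $N(0,H^{-1})$ as $t\to\infty$. Both limits have continuous margins, so the copulas converge. Hence $C(u,v)\le C_{r_+}(u,v)$.

Suppose that equality holds. Then both covariances in (\ref{key}) vanish at $t=1$. The conditional densities are positive, so $\partial_1w_1(q_1,\cdot)$ is constant. By (\ref{sign}) there is a point $x^0$ at which $\partial_+^2w_1=\partial_-^2w_1=0$.

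Put $w=w_0$. The flow is reversible with respect to $N(0,H^{-1})$, so $e^{-w_1(x)}=E\exp\{-w(e^{-H}x+\mathbf G_1)\}$. Differentiating twice at $x^0$, we obtain
\begin{equation}
E_Q(\partial_\pm^2w)-\Var_Q(\partial_\pm w)=0, \label{rigid}
\end{equation}
where $Q$ has density proportional to $e^{-w}$ times the density of $e^{-H}x^0+\mathbf G_1$. As $\partial_-^2w\le0$ almost everywhere, (\ref{rigid}) forces $\partial_-w$ to be constant. Thus $w$ is a linear function plus a convex function $\omega(z)$ of $z=e_+^Tx$.

Under $Q$, the variable $z$ then has density proportional to $\exp\{-\omega(z)-(z-\mu)^2/(2\sigma^2)\}$ for some $\mu$ and $\sigma$. Integration by parts gives
\[
E_Q\,\omega''(z)=\Var_Q\omega'(z)+\sigma^{-2}\Cov_Q(\omega'(z),z).
\]
By (\ref{rigid}) the last covariance is zero, so the non-decreasing function $\omega'$ is constant. Hence $w$ is affine and $\mathbf X$ is normal.
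\end{proof}

\section{Main result}
By Lemma 1, condition (\ref{curv}) passes with the same $K$ to any subvector, and after scaling to any linearly independent set of linear combinations. The following theorem therefore applies to all of these.

\begin{Theorem}
Let $d\ge2$ and $K\ge1$, let $R$ be a non-singular correlation matrix, and let $\mathbf X\in\cL(R^{-1},KR^{-1})$.
\begin{enumerate}
\item[(a)] Let $C_{ij}$ be the copula of $(X_i,X_j)$, $i\ne j$. Put $\rho=R_{ij}$, and define $\rho_\pm$ by $\gamma(\rho_-)=K\gamma(\rho)$ and $\gamma(\rho_+)=\gamma(\rho)/K$. Then
\[
C_{\rho_-}(u,v)\le C_{ij}(u,v)\le C_{\rho_+}(u,v),\qquad 0<u,v<1,
\]
and both inequalities are strict unless $(X_i,X_j)$ is normal.
\item[(b)] With $\kappa_R$ as in (\ref{kappaR}), the copula $C$ of $\mathbf X$ satisfies
\begin{align*}
\liminf_{u\to0^+}\frac{\log C(u,\dots,u)}{\log u}&\ge1+\frac{\kappa_R-1}{K},\\
\limsup_{u\to0^+}\frac{\log C(u,\dots,u)}{\log u}&\le1+K(\kappa_R-1).
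\end{align*}
\end{enumerate}
For every $R$ and $K$, each of the four bounds is attained by a normal vector in $\cL(R^{-1},KR^{-1})$.
\end{Theorem}

\begin{proof}
For (a), Lemma 1 gives $(X_i,X_j)\in\cL(A,KA)$ with $A=D\big(\frac1{1+\rho},\frac1{1-\rho}\big)$, and Theorem 1 applies with $r_\pm=\rho_\pm$. To attain the bounds, write $x^TR^{-1}x=y^TAy+q(x)$, where $y=(x_i,x_j)^T$ and $q\ge0$ is the quadratic form of the conditional normal density of the other components. Replace $A$ in this expression by $D\big(\frac1{1+\rho},\frac K{1-\rho}\big)$ or by $D\big(\frac K{1+\rho},\frac1{1-\rho}\big)$. The resulting normal vectors are in the class, and their $(i,j)$ correlations are $\rho_+$ and $\rho_-$ respectively.

For (b), let $\mu$ be the mode of $\mathbf X$ and put $\mathbf Z=R^{-1/2}(\mu-\mathbf X)$. Then $\mathbf Z\in\cL(I,KI)$ has density proportional to $e^{-U}$, with $\min U=U(0)=0$. The event $X_i\le F_i^{-1}(u)$ says that $\mathbf Z$ lies in a half-space $S_i=\{z:\ell_i^Tz\ge t_i\}$, where the unit vectors $\ell_i$ are the columns of $R^{1/2}$. Put
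\[
\kappa=\kappa_R,\qquad T=\kappa-1,\qquad m_i=\min_{S_i}U,\qquad m=\min_{\cap_iS_i}U.
\]
By (\ref{kappaR}), $\kappa$ is the minimum of $|z|^2$ subject to $\ell_i^Tz\ge1$ for all $i$. In particular $T>0$. If $\sqrt\kappa\,e$ is the minimiser, then $|e|=1$ and
\begin{equation}
\min_i\ell_i^Tz\le\frac{|z|}{\sqrt\kappa}\ \text{ for all }z,\qquad \ell_i^Te\ge\frac1{\sqrt\kappa}\ \text{ for all }i. \label{cone}
\end{equation}

We first pass from probabilities to minima. Let $S$ be one of the $S_i$ or their intersection, and let $p$ minimise $U$ on $S$. As $S$ is convex, $U(z)\ge U(p)+\frac12|z-p|^2$ on $S$. On the other hand, $S$ contains the translate by $p$ of the fixed set $\{b:|b|\le1,\ \ell_i^Tb\ge0\text{ for all }i\}$, which has positive volume. On this translate $U\le U(p)+|\nabla U(p)|+K/2$. Moreover, for all $y$,
\begin{equation}
0\le U\big(y-\nabla U(y)/K\big)\le U(y)-\frac{|\nabla U(y)|^2}{2K}. \label{grad}
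\end{equation}
It follows that $-\log P(\mathbf Z\in S)=U(p)+O\big(1+\sqrt{U(p)}\big)$. Thus $m_i\sim-\log u$ and $m\sim-\log C(u,\dots,u)$ as $u\to0^+$, and it is enough to prove
\begin{equation}
(1+T/K)\min_im_i\le m\le(1+KT)\max_im_i. \label{det}
\end{equation}

For the left inequality, let $h\in\cap_iS_i$ satisfy $U(h)=m$. Put $s=K/(K+T)$, $g=\nabla U(sh)/K$ and $c=sh-g$. The upper curvature bound gives
\[
U(z)\le U(sh)+\tfrac K2\big(|z-c|^2-|g|^2\big)\quad\text{for all }z.
\]
By (\ref{cone}) with $z=h-c$, some $S_i$ has squared distance from $c$ at most
\[
\frac{|h-c|^2}{\kappa}=\frac{|(1-s)h+g|^2}{T+1}\le\frac{(1-s)^2|h|^2}{T}+|g|^2,
\]
where the last step is the Cauchy--Schwarz inequality. Since $K(1-s)/T=s$, for this $i$ we have
\[
m_i\le U(sh)+\tfrac12s(1-s)|h|^2\le sU(h)=sm,
\]
by the lower curvature bound on the segment from $0$ to $h$. This is the left inequality.

For the right inequality, put $\bar m=\max_im_i$. The map $\nabla U$ is a homeomorphism of $\R^d$ fixing $0$. By the intermediate value theorem there are $r\ge0$ and $y$ with
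\[
\nabla U(y)=re,\qquad U(y)+\tfrac12Tr^2=\bar m.
\]
Now put $c=y-re$. The lower curvature bound gives $U(z)\ge U(y)-\frac12r^2+\frac12|z-c|^2$. Hence $\{U\le\bar m\}$ lies in the ball with centre $c$ and radius $\sqrt\kappa\,r$. Every $S_i$ meets this ball, so $t_i\le\ell_i^Tc+\sqrt\kappa\,r$. By (\ref{cone}), the point $c+\kappa re=y+Tre$ lies in every $S_i$. Therefore
\[
m\le U(y)+Tr^2+\tfrac12KT^2r^2=\bar m+\tfrac12Tr^2(1+KT).
\]
By (\ref{grad}), $\bar m\ge r^2(1+KT)/(2K)$. So $m\le(1+KT)\bar m$, and (\ref{det}) is proved.

It remains to attain the bounds in (b). Write $z_\perp=z-(e^Tz)e$, $c_i=\ell_i^Te$ and $x=-\Phi^{-1}(u)>0$. For normal $\mathbf Z$ we have $m_i=x^2/2$ and $t_i=x\sigma_i$, where $\sigma_i^2=\Var(\ell_i^T\mathbf Z)$.

If $2U(z)=(e^Tz)^2+K|z_\perp|^2$, then $\sigma_i^2=c_i^2+(1-c_i^2)/K\le c_i^2(1+T/K)$. So $x\sqrt{1+T/K}\,e$ lies in every $S_i$, and the left inequality in (\ref{det}) is an equality.

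Finally let $2U(z)=K(e^Tz)^2+|z_\perp|^2$. The Kuhn--Tucker conditions for the minimiser give $\sqrt\kappa\,e=\sum_i\nu_i\ell_i$, where $\nu_i\ge0$, and $\nu_i=0$ unless $c_i=\kappa^{-1/2}$. Then $\sum_i\nu_i=\kappa$, and $\sigma_i^2=(1+KT)/(K\kappa)$ whenever $\nu_i>0$. Summing the constraints with weights $\nu_i$ shows that $K(e^Tz)^2\ge(1+KT)x^2$ on $\cap_iS_i$. So the right inequality in (\ref{det}) is an equality.
\end{proof}

By (a) and (\ref{normalrate}), every pair in the class is tail independent, at a polynomial rate which is uniform over the class and does not depend on $d$. The bounds also pass to every measure of concordance. For example, Kendall's tau lies between $\frac2\pi\arcsin\rho_-$ and $\frac2\pi\arcsin\rho_+$.

The lower bound in (\ref{curv}) does not by itself give tail independence. A standard normal pair conditioned on the wedge $x_2/2\le x_1\le2x_2$ is strongly log-concave, but comparison of areas near the vertex gives $\lambda_L(u)\to2/3$.

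For $d\ge3$, part (b) controls only the exponent. We next obtain an exact bound, valid for arbitrary marginal events, when the Hessian is dominated entry by entry. This type of hypothesis was used by \citet{otto2007} for logarithmic Sobolev inequalities. For $\mathbf X\sim N(0,R)$ the conclusion is due to \citet{bore1985} when $d=2$ and to \citet{neem2014} in general. We adapt the semigroup proof of \citet{moss2015} and \citet{neem2014}, replacing linear regression by a coupling of conditional laws. See also \citet{ledo2014}, who treats two observations of a diffusion with a strongly log-concave stationary law.

\begin{Theorem}
Let $R$ be a non-singular correlation matrix whose inverse $H$ has non-positive off-diagonal entries. Let $\mathbf X$ have density $e^{-V}$, where $V$ has bounded continuous second derivatives and
\begin{equation}
\partial_i^2V\ge H_{ii},\qquad |\partial_i\partial_jV|\le|H_{ij}|\quad(i\ne j). \label{entry}
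\end{equation}
Then for all Borel sets $E_1,\dots,E_d\subset\R$,
\[
P(X_1\in E_1,\dots,X_d\in E_d)\le C_R\big(P(X_1\in E_1),\dots,P(X_d\in E_d)\big).
\]
In particular $C\le C_R$ everywhere.
\end{Theorem}

\begin{proof}
As $H$ is a positive definite matrix with non-positive off-diagonal entries, its inverse $R$ has non-negative entries. By (\ref{entry}), $z^T\nabla^2V\,z\ge\sum_{i,j}H_{ij}|z_i||z_j|$, so $V$ is strongly convex.

Fix $i$ and $x,\tilde x\in\R$. We first construct vectors $\mathbf Y,\tilde{\mathbf Y}$, having the conditional laws of $\mathbf X$ given $X_i=x$ and given $X_i=\tilde x$, such that
\begin{equation}
|Y_j-\tilde Y_j|\le R_{ij}|x-\tilde x|\quad\text{for all }j. \label{couple}
\end{equation}
Run two copies of the diffusion $dY_j=-\partial_jV(\mathbf Y)\,dt+\sqrt2\,dB_j$, $j\ne i$, with the $i$th coordinate held at $x$ and at $\tilde x$. Use the same Brownian motions and the same initial values for $j\ne i$. Put $\delta_j=|Y_j-\tilde Y_j|-R_{ij}|x-\tilde x|$, so that $\delta_i=0$. By (\ref{entry}) and $(HR)_{ji}=0$, we have $\delta_j'\le-\sum_kH_{jk}\delta_k$ for $j\ne i$ and almost all $t$. The positive part $\delta^+$ therefore satisfies
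\[
\tfrac12\tfrac{d}{dt}|\delta^+|^2\le-(\delta^+)^TH\delta^+\le0.
\]
It starts at zero and so stays there. As $t\to\infty$ the two copies converge in law to the two conditional laws, and any limit point of their joint law satisfies (\ref{couple}).

Next put $J=C_R$, let $G$ be the $N(0,R)$ distribution function, and denote their partial derivatives by subscripts. The function $G_i(x)$ is $\phi(x_i)$ times a function of $(x_j-R_{ij}x_i)_{j\ne i}$. Hence $G_{ii}+x_iG_i=-\sum_{j\ne i}R_{ij}G_{ij}$. At the point $u_i=\Phi(x_i)$ we have
\[
J_{ii}=\frac{G_{ii}+x_iG_i}{\phi(x_i)^2},\qquad J_{ij}=\frac{G_{ij}}{\phi(x_i)\phi(x_j)}\ge0\quad(i\ne j).
\]
This gives Neeman's inequality: for all $a\in\R^d$,
\begin{equation}
\sum_{i,j}R_{ij}J_{ij}a_ia_j=-\sum_{i<j}R_{ij}G_{ij}\Big(\frac{a_i}{\phi(x_i)}-\frac{a_j}{\phi(x_j)}\Big)^2\le0. \label{Neeman}
\end{equation}

Let $e^{-W_i}$ be the density of $X_i$. By Lemma 1, $W_i$ is strongly convex with Lipschitz derivative. Take smooth functions $g_i^0$ with values in $[\varepsilon,1-\varepsilon]$, constant outside a compact set. Let $g_i=g_i(t,\cdot)$ be the image of $g_i^0$ under the diffusion semigroup with generator $L_ig=g''-W_i'g'$. Then $g_i$ has values in $[\varepsilon,1-\varepsilon]$, the functions $g_i'$ and $\partial_tg_i=L_ig_i$ are bounded and continuous, and $g_i\to Eg_i^0(X_i)$ pointwise as $t\to\infty$.

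With $J$ and its derivatives evaluated at $(g_1(X_1),\dots,g_d(X_d))$, put $\Psi(t)=EJ$ and $k_i(x)=E(J_i\mid X_i=x)$. By (\ref{couple}), $k_i$ is Lipschitz. A first-order expansion under the same coupling, using $J_{ij}\ge0$ for $j\ne i$, gives for almost all $x$
\[
k_i'(x)g_i'(x)\le\sum_{j=1}^dR_{ij}\,E\big(J_{ij}\,|g_i'(X_i)|\,|g_j'(X_j)|\ \big|\ X_i=x\big).
\]
Integration by parts and (\ref{Neeman}) now yield
\begin{align*}
\Psi'(t)&=\sum_iE\{k_i(X_i)L_ig_i(X_i)\}=-\sum_iE\{k_i'(X_i)g_i'(X_i)\}\\
&\ge-E\sum_{i,j}R_{ij}J_{ij}\,|g_i'(X_i)|\,|g_j'(X_j)|\ \ge0.
\end{align*}
Thus $EJ\big(g_1^0(X_1),\dots,g_d^0(X_d)\big)\le J\big(Eg_1^0(X_1),\dots,Eg_d^0(X_d)\big)$. Let $g_i^0(X_i)$ tend in $L^1$ to the indicator of $\{X_i\in E_i\}$. The theorem follows, because $J$ is Lipschitz on $[0,1]^d$ and equals the product of its arguments on $\{0,1\}^d$.
\end{proof}

We end with selection models, treating both tails together. For a pair, let $\lambda_U(u)=P(X_1\ge F_1^{-1}(u)\mid X_2\ge F_2^{-1}(u))$.

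\begin{Corollary}
\mbox{}
\begin{enumerate}
\item[(a)] Let $(\mathbf Y,\mathbf W)$ be a non-singular normal vector in which $\mathbf Y$ has unit variances and correlation matrix $R$. Let $c$ be the largest canonical correlation between $\mathbf Y$ and $\mathbf W$. Let $\mathbf X$ have the law of $\mathbf Y$ given $\mathbf W\in S$, where $S$ is a convex set of positive probability. Then the bounds of Theorem 2 hold for $\mathbf X$ and for $-\mathbf X$, with $K=1/(1-c^2)$.
\item[(b)] Let $\mathbf X$ be bivariate skew normal with $\theta_1=\theta_2=\theta\ne0$, and define $\rho_-$ by $\gamma(\rho_-)=\{1+2\theta^2(1+\rho)\}\gamma(\rho)$. Then $C_{\rho_-}<C<C_\rho$ on $(0,1)^2$. For every $u\in(0,1)$, both $\lambda_L(u)$ and $\lambda_U(1-u)$ lie strictly between $C_{\rho_-}(u,u)/u$ and $C_\rho(u,u)/u$.
\end{enumerate}
\end{Corollary}

\begin{proof}
In (a), the density of $\mathbf X$ is proportional to that of $\mathbf Y$ times $P(\mathbf W\in S\mid\mathbf Y=x)$. This factor is positive, and it is log-concave by Pr\'ekopa's theorem. The density is also a mixture of normal densities with covariance matrix $\Omega=\Cov(\mathbf Y\mid\mathbf W)$, so its ratio to $\phi_\Omega$ is log-convex. Since $\Omega\ge(1-c^2)R$, we have $\mathbf X\in\cL(R^{-1},KR^{-1})$.

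In (b), $\nabla^2V=R^{-1}+2\theta^2s(x)\,e_+e_+^T$ with $0<s(x)<1$. Theorem 1 applies with $a_+=1/(1+\rho)$, $b_+=a_++2\theta^2$ and $a_-=b_-=1/(1-\rho)$. The inequalities are strict because $\mathbf X$ is not normal.

Finally, each class $\cL(A,B)$ is invariant under $\mathbf X\mapsto-\mathbf X$, and $\lambda_U(1-u)$ for $\mathbf X$ equals $\lambda_L(u)$ for $-\mathbf X$.
\end{proof}

The two normal copulas in (b) have exactly the two indices in (\ref{FS}). Thus the two cases found by \citet{fung2015} correspond to the two sides of one inequality, which holds at every level $u$.

\end{document}
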